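# The Statistical Price of Dyadic Scoring in Multi-class to Binary Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic reductions from multi-class to binary classification score each class from its own training material, with one function shared by all classes. We ask how much this loses against a learner that examines all classes jointly. We assume that training material is independent across classes and that risks are averaged uniformly over classes. Both sides may be tuned to the class distributions, but neither can exploit label names. We show that the loss can be reduced to $\varepsilon$ at a price that depends neither on the number of classes nor on the distributions. For top-1 error and for the ranking risk, it suffices to have either $O(\varepsilon^{-2})$ further documents per class or $O(\varepsilon^{-1}\log\frac1\varepsilon)$ independent copies of each class's material. For top-1 error with no further data, it suffices to let the joint learner choose from a dyadic candidate list of average length $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$. For top-1 error the first price is optimal, and the other two are optimal up to logarithms when training material and test documents may have different laws. The main tool is a simulation theorem: $r$ samples from an unknown member of any $K$ known distributions can simulate a shuffled sample of the other $K-1$, with average total variation error $O(\log r/r)$.

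## 1 Introduction

Text collections with a hundred thousand categories, most of them documented by a handful of examples, are now routine. Fitting one weight vector per class is expensive at this scale, and rare classes provide little data for it.

Joshi, Amini, Partalas, Iutzeler and Maximov [1] avoid class-specific parameters. They merge the training documents of each class, describe a document/class pair by ten similarity features, and train a single binary classifier on sampled pairs. At prediction time they keep only a short list of candidate classes. Apart from collection-wide word statistics, the score of a class depends on that class's documents alone. Their generalization bounds show that such a score can be learned. The bounds do not say whether a predictor of this form can compete with a multi-class SVM, a label tree, or any other method in which the data of one class affect the treatment of another.

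Two lines of work bear on this question. The first is compound decision theory, started by Robbins [2]. It compares the best rule that treats each coordinate separately with the best permutation-invariant rule. The two are close for two-point models [3], under regularity conditions [4], in Poisson models [7], and when the model has small capacity [5, 6]. Capacity counts, roughly, how many of the distributions can be told apart, and it must be small compared with the number $K$ of coordinates. Constant top-1 accuracy forces this count to be of order $K$ (Section 2.3). The second line is planted matching [8], which studies that regime in specific models. There, joint inference is strictly more powerful than separate inference because it can proceed by elimination. So dyadic scoring does have a price, and the issue is whether the price grows with $K$.

**Contributions.** We show that it does not, with no assumption on the class distributions. We bound the price in three resources: additional documents (Theorem 1), replicated training material (Theorem 3), and the length of a candidate list (Theorem 4). Theorem 5 gives lower bounds for top-1 error that match up to logarithms. Theorem 3 rests on a simulation result (Theorem 2), which also compares the two oracles of compound decision theory for every model and every bounded loss. Given order $\log K$ samples per class, one could simply estimate each class distribution within the known family. Our bounds need no such factor. They concern class-averaged risks and the *form* of the predictor: the scores depend on the class distributions, and we do not bound the cost of estimating or computing them.

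Several ideas are borrowed. Trading a joint procedure for a little more of some resource follows Bulow and Klemperer [13]. The telescoping in Theorem 1 is in the spirit of the pinning lemma [11]. Lemma 1 uses Radhakrishnan's random-order entropy argument [9], which was applied to weighted permanents in [10]. The race in Theorem 3 is a form of the Bernoulli race of [12].

## 2 Dyadic rules against label-symmetric learners

There are $K\ge2$ *sources* $\theta\in[K]$. Source $\theta$ has a law $P_\theta$ for test documents and a law $Q_\theta$ for its *description*, meaning all the training material of a class. A description may be a bag of documents whose size depends on $\theta$, so long-tailed class sizes are covered. Spaces are standard Borel, and $p_\theta,q_\theta$ denote densities. Logarithms are natural, and $C,c>0$ are absolute constants that may change between occurrences.

Labels are attached to sources by a uniformly random bijection $y\mapsto\theta_y$. The training set is $S=(s_y)_{y\in[K]}$, with independent $s_y\sim Q_{\theta_y}$. The test label $y$ is uniform, and the test document $x\sim P_{\theta_y}$ is drawn independently.

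A *learner* is any randomized map from $(S,x)$ to a ranking of the labels. It may depend on $(P_\theta,Q_\theta)_\theta$ but not on the bijection. An algorithm that treats label names symmetrically has the same risk under every bijection. For such algorithms the random labelling is therefore no assumption on the data.

For a nondecreasing $\ell:\{0,\dots,K-1\}\to[0,1]$, the risk is
$$R_\ell=\mathbb E\,\ell(\text{number of labels ranked above }y).$$
The choice $\ell(j)=j/(K-1)$ gives the *ranking risk* used in [1], and $\ell(j)=\mathbf 1_{j\ge1}$ gives the *top-1 error*.

**Definition 1.** A *dyadic rule* ranks the labels by a score $f(x,s_y,\omega_y)$. The function $f$ is shared by all labels, the seeds $\omega_y$ are i.i.d., and ties are broken uniformly at random. A *dyadic candidate list* is a set $\{y: f(x,s_y,\omega_y)>0\}$.

### 2.1 Binary reduction with a few more documents

Let $s_y^n$ consist of $s_y$, which may be void, together with $n$ independent documents from $P_{\theta_y}$. Define
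$$f_n(x,s_y^n)=\sum_\theta \mathbb P(\theta_y=\theta\mid s_y^n)\,p_\theta(x).$$

This score solves the binary problem of telling a document paired with its own class from a document paired with a random other class. Indeed, the likelihood ratio of that problem is $(K-1)f_n/(\sum_\theta p_\theta(x)-f_n)$, which increases with $f_n$ for each $x$.

Let $R^*_{\ell,n}$ be the least risk of a learner that sees $(s_y^n)_y$, and put $\Gamma_n=\sup_\ell\,[R_\ell(f_n)-R^*_{\ell,n}]$.

**Theorem 1.** *For every $K$ and all laws $(P_\theta,Q_\theta)_\theta$,*
$$\sum_{n\ge0}\Gamma_n^2\le2 .$$
*Hence $\Gamma_n>\varepsilon$ for fewer than $2/\varepsilon^2$ values of $n$. For every $n$, some $j\le n+2/\varepsilon^2$ satisfies $R_\ell(f_j)\le R^*_{\ell,n}+\varepsilon$ for all $\ell$ at once.*

All proofs are in the appendix. This one charges the gains from joint inference, over all sample sizes, to a budget of one nat per class.

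### 2.2 Simulating the other classes from two samples

Theorem 1 needs extra documents that follow the test law. We now use only further copies of the description, which may be unrelated to that law.

From the position of source $\theta$, the rest of the training set is a multiset containing one independent draw from each $Q_t$, $t\ne\theta$. Call its law $\mu_\theta$. We show that a class can simulate this multiset without knowing its own source. Write $H^2(Q,Q')=1-\int\sqrt{qq'}$.

> **Algorithm 1: simulation of the other classes**
>
> **Input:** $Q_1,\dots,Q_K$, and samples $b$ and $b'$ of sizes $r$ and $r'$ from an unknown $Q_\theta$. Set $h=16\log r/r$ and $\tau=r^{-3}$.
>
> 1. Start from $\mathcal C=[K]$. While some $t\in\mathcal C$ has $Q_t\big(q_t>\tau\sum_{u\in\mathcal C}q_u\big)>h$, delete $t$. Call the final set the *core*.
> 2. Compute the posterior $W(\cdot\mid b)$ of $\theta$ under the uniform prior.
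> 3. If $W(\mathcal C^c\mid b)<1/r$, draw $t\in\mathcal C$ with probability proportional to $q_t(b'_1)$, and return a draw from $\mu_t$. (If these weights all vanish, return anything.)
> 4. Otherwise, among the balls $\{u:H^2(Q_u,Q_t)\le h\}$ with $t\notin\mathcal C$, take one of largest posterior mass. Apply Lemma 4 to $b'$, using $W(\cdot\mid b)$ conditioned on this ball as the prior.

**Theorem 2.** *Let $r\ge2$ and $r'\ge1$. Let $\theta$ be uniform on $[K]$, and let $\hat\mu_{\theta,b}$ be the law of the output of Algorithm 1 given $(\theta,b)$. For every $K$ and all $Q_1,\dots,Q_K$,*
$$\mathbb E\,\mathrm{TV}(\hat\mu_{\theta,b},\mu_\theta)\le C\Big(\frac{\log r}{r}+\frac1{r'}\Big).$$

The proof separates two kinds of source. A core source may be impossible to identify, but the crowd of other core sources hides its absence. A deleted source has only polynomially many serious competitors, so $b$ locates it in a small ball. Guessing a source in that ball would only give error of order $\sqrt h$. The sample $b'$ removes this first-order error.

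**Corollary 1.** *Consider any action space and any loss $L(\theta,a)\in[0,1]$. Take any rule that chooses actions $(a_y)_y$ from $S$. For $r\ge2$, there is a randomized rule, common to all labels, that chooses $a_y$ from $r$ independent descriptions of $y$ alone and increases $\frac1K\sum_y\mathbb E L(\theta_y,a_y)$ by at most $C\log r/r$.*

Classification needs one more step, because classes that simulate independently must still agree on a single winner.

**Theorem 3.** *Fix either the top-1 error or the ranking risk, and let $r\ge2$. For every $K$, all laws $(P_\theta,Q_\theta)_\theta$ and every learner using one description per class, there is a dyadic rule using $r$ independent descriptions per class whose risk is larger by at most $C\log r/r$.*

### 2.3 Prediction from a candidate list

With no additional data, a dyadic score can still do almost all the work of prediction.

**Theorem 4.** *For every $K$, all laws $(P_\theta,Q_\theta)_\theta$ and every $\varepsilon\in(0,\frac12]$, there is a dyadic candidate list $\mathcal L$ with $\mathbb E|\mathcal L|\le C\varepsilon^{-2}\log^2\frac1\varepsilon$ such that the top prediction $\hat y$ of every learner satisfies*
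$$\mathbb P(\hat y=y,\ y\notin\mathcal L)\le\varepsilon .$$

The list does not depend on the learner, and restricting any learner to it costs at most $\varepsilon$ in accuracy.

Suppose some learner has accuracy $a$, and take $\varepsilon=a/2$. A uniform choice from $\mathcal L$ is a dyadic rule. By Cauchy–Schwarz, its accuracy is at least
$$\frac{\mathbb P(y\in\mathcal L)^2}{\mathbb E|\mathcal L|}\ge\frac{c\,a^4}{\log^2(2/a)} .$$
Thus, as $K\to\infty$, some learner keeps a nonvanishing accuracy if and only if a dyadic rule does, on the same data. Lemma 5 also gives $\int\max_\theta q_\theta\ge c(a)K$ with $c(a)>0$, which is the large-capacity regime mentioned in the introduction.

## 3 Tightness of the results

**Theorem 5.**

1. *For every large $n$, there is a problem with $K=4$, in which descriptions consist only of documents from $P_\theta$, with the following property. A learner with $n$ documents per class beats every dyadic rule with $2n$ documents per class by $c/\sqrt n$ in top-1 error.*
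2. *For every $r\ge1$, there is a problem with $K=4$ in which a learner with one description per class beats every dyadic rule with $r$ descriptions by $1/(32r)$ in top-1 error.*
3. *For every $N\ge1$, there is a problem in which some learner beats, by $c/\sqrt N$ in top-1 error, every learner confined to a dyadic candidate list of average length at most $N$.*
4. *For every $n\ge2$, there is a problem in which the ranking risk of $f_n$ exceeds the optimum by $c$.*

In parts 2 and 3, descriptions and test documents have different laws. Part 4 shows that the sum in Theorem 1 cannot be replaced by a uniform bound on $\Gamma_n$ that tends to zero. The table summarizes the worst-case price of excess top-1 error $\varepsilon$.

| Resource | Sufficient | Necessary |
|---|---|---|
| Additional documents per class | $2\varepsilon^{-2}$ | $c\,\varepsilon^{-2}$ |
| Descriptions per class | $C\varepsilon^{-1}\log\frac1\varepsilon$ | $c\,\varepsilon^{-1}$ |
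| Average number of candidates | $C\varepsilon^{-2}\log^2\frac1\varepsilon$ | $c\,\varepsilon^{-2}$ |

## 4 Conclusion

For independent class descriptions and class-averaged risks, the advantage of treating classes jointly can be offset by a budget that depends only on the target precision. This supports both the shared score and the candidate selection step of dyadic reductions, for any number of classes. The logarithmic gaps in the last two rows of the table remain open. So do non-uniform test priors and the efficient learning of the scores in Theorems 3 and 4.

## References

[1] B. Joshi, M.-R. Amini, I. Partalas, F. Iutzeler, Y. Maximov. Aggressive sampling for multi-class to binary reduction with applications to text classification. *NIPS*, 2017.

[2] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

[3] J. Hannan, H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.*, 1955.

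[4] E. Greenshtein, Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes* 57, 2009.

[5] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[6] Y. Liang, Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. Preprint, 2025.

[7] Y. Han, J. Niles-Weed, Y. Shen, Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

[8] J. Ding, Y. Wu, J. Xu, D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. *Probab. Theory Related Fields*, 2023.

[9] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.

[10] N. Anari, A. Rezaei. A tight analysis of Bethe approximation for permanent. *FOCS*, 2019.

[11] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

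[12] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[13] J. Bulow, P. Klemperer. Auctions versus negotiations. *Amer. Econ. Review*, 1996.

## A Theory

### A.1 Technical lemmas

For $u\in[0,1]$ let
$$\psi(u)=1+\int_0^1\log\big(u+v(1-u)\big)\,dv=\frac{u\log(1/u)}{1-u}.$$
This function is concave and increasing, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(u)\le u\log(e/u)$. We write $\mathsf H$ for entropy.

**Lemma 1.** *Consider the model with $m\ge1$ sources. Let $w$ and $M$ be the posterior probabilities of the true source of label 1, given $s_1$ and given $S$ respectively. Let $J=I(\theta_1;s_2,\dots,s_m\mid s_1)$. Then*
$$2\,\mathbb P(M>e^3w)\le J\le 2e^3\,\mathbb E\psi(w).$$

*Proof.* Write $\boldsymbol\theta=(\theta_y)_y$. The descriptions are conditionally independent, so $I(\boldsymbol\theta;S)\le mI(\theta_1;s_1)$. Since $\log m!\ge m\log m-m$,
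$$\mathsf H(\boldsymbol\theta\mid S)\ge m\,\mathsf H(\theta_1\mid s_1)-m. \tag{1}$$

Give the labels independent uniform times in $[0,1]$, and reveal their sources in decreasing order of time. Let $M_y(\cdot)$ be the posterior of $\theta_y$ given $S$. In the chain rule, bound the entropy of $\theta_y$ by its cross-entropy against $M_y$ renormalized on the sources not yet revealed:
$$\mathsf H(\boldsymbol\theta\mid S)\le\sum_y\mathbb E\log\frac{\sum_{t\text{ not yet revealed}}M_y(t)}{M_y(\theta_y)} .$$
Given $\boldsymbol\theta$, $S$ and the time $v$ of $y$, the numerator has mean $M_y(\theta_y)+v(1-M_y(\theta_y))$. Jensen's inequality and integration over $v$ give
$$\mathsf H(\boldsymbol\theta\mid S)\le m\,[\mathsf H(\theta_1\mid S)-1+\mathbb E\psi(M)].$$
Together with (1), this yields $J\le\mathbb E\psi(M)$.

Put $\rho=M/w$. Then $J=\mathbb E\log\rho$ and $\mathbb E\rho^{-1}\le1$, so
$$J\ge\mathbb E[\log\rho-1+\rho^{-1}]\ge2\,\mathbb P(\rho>e^3).$$
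On $\{\rho\le e^3\}$, concavity and monotonicity give $\psi(M)\le e^3\psi(w)$. Hence $J\le J/2+e^3\mathbb E\psi(w)$. ∎

In Lemmas 2 and 3, $h$, $\tau$ and $\mathcal C$ are as in Algorithm 1, and $h\le\frac12$.

**Lemma 2 (deleted sources can be located).** *Draw $\theta$ uniformly, then $b\sim Q_\theta^{\otimes r}$, then $\theta'\sim W(\cdot\mid b)$. Then*
$$\mathbb P\big(\{\theta,\theta'\}\not\subset\mathcal C,\ H^2(Q_\theta,Q_{\theta'})>h\big)\le Cr^{-2}.$$

*Proof.* For a deleted $\theta$, let $\mathcal C_\theta$ be the current set at its deletion, and let $V=\{q_\theta>\tau\sum_{t\in\mathcal C_\theta}q_t\}$. Put $v_t=Q_t(V)$. Then $v_\theta>h$ and $\sum_{t\in\mathcal C_\theta}v_t\le1/\tau$.

The pair $(\theta,\theta')$ is exchangeable. At the cost of a factor 2, it is therefore enough to fix a deleted $\theta$ and bound the probability that $\theta'\in\mathcal C_\theta$ and $H^2(Q_\theta,Q_{\theta'})>h$.

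Let $E$ be the event that at least $j=\lceil hr/2\rceil$ entries of $b$ lie in $V$. By Chernoff's bound, $Q_\theta^{\otimes r}(E^c)\le e^{-hr/8}=r^{-2}$. Moreover,
$$\mathbb P(E,\ \theta'=t\mid\theta)=\int_E\frac{q_\theta^{\otimes r}q_t^{\otimes r}}{\sum_uq_u^{\otimes r}}\le\int_E\min(q_\theta^{\otimes r},q_t^{\otimes r}).$$

If $v_t\le h/20$, this is at most
$$\binom rj v_t^j\le(2ev_t/h)^j\le(2ev_t/h)\,e^{-(j-1)}.$$
These $t$ contribute at most $2e^2(h\tau)^{-1}e^{-hr/2}$ in total.

At most $20/(h\tau)$ other sources lie in $\mathcal C_\theta$. Each one with $H^2(Q_\theta,Q_t)>h$ contributes at most $(1-h)^r\le e^{-hr}$. The claim follows from $(h\tau)^{-1}\le r^4$ and $e^{-hr/2}=r^{-8}$. ∎

**Lemma 3 (core sources are hidden).** *With $\Lambda=\sum_{t\in\mathcal C}q_t$,*
$$\frac1K\sum_{\theta,t\in\mathcal C}\mathrm{TV}(\mu_\theta,\mu_t)\int\frac{q_\theta q_t}{\Lambda}\le Ch .$$

*Proof.* For $t\in\mathcal C$ let $U_t=\{q_t\le\tau\Lambda\}$ and $a_t=Q_t(U_t)\ge1-h\ge\frac12$. Put $\tilde q_t=q_t\mathbf 1_{U_t}/a_t$. Restricting each integral to $U_\theta\cap U_t$ changes the left side by at most $2h$.

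Let $T\subset\mathcal C$ contain each $t$ independently with probability $a_t$. Let $\mu^T_\theta$ be the analogue of $\mu_\theta$ for the system $(\tilde q_t)_{t\in T}$. For $\theta\ne t$,
$$\mathrm{TV}(\mu_\theta,\mu_t)\le2h+\mathbb E\big[\mathrm{TV}(\mu_\theta^T,\mu_t^T)\mid\theta,t\in T\big].$$
To see this, replace the draws from $q_t$ and $q_\theta$ by draws from $\tilde q_t$ and $\tilde q_\theta$, at cost $2h$. Then condition on which other core sources $u$ fall in $U_u$. The draws of all remaining sources add the same independent multiset under both laws.

Let $\Lambda_T=\sum_{t\in T}\tilde q_t$, so that $\Lambda_T\le2\Lambda$. Since $\mathbb P(\theta,t\in T)\ge\frac14$, the left side of the lemma is at most
$$4h+\frac8K\,\mathbb E\sum_{\theta,t\in T}\mathrm{TV}(\mu_\theta^T,\mu_t^T)\int\frac{\tilde q_\theta\tilde q_t}{\Lambda_T}.$$

Fix $T$ of size $m\ge1$. The inner sum equals $m\,\mathbb E\,\mathrm{TV}(\mu^T_\theta,\mu^T_t)$, where $\theta$ and $t$ are independent posterior draws given one description. By the triangle inequality through the posterior mixture and Pinsker's inequality, it is at most $m\sqrt{2J}$, with $J$ as in Lemma 1 for this system.

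Next, $m\,\mathbb Ew=\int\sum_{t\in T}\tilde q_t^2/\Lambda_T\le\int\max_t\tilde q_t\le2\tau K$. Lemma 1 and concavity give
$$mJ\le2e^3m\,\psi(\mathbb Ew)\le2e^3K\psi(2\tau).$$
Therefore $m\sqrt{2J}\le CK\sqrt{\psi(2\tau)}\le CK/r\le CKh$. ∎

**Lemma 4 (removing the first-order error).** *Let $\varpi$ be a prior whose support $B$ satisfies $H^2(Q_t,Q_u)\le4h$ for all $t,u\in B$. There is a randomized map from $r'$ samples of $Q_\theta$ to multisets whose output law $\hat\mu_\theta$ satisfies*
$$\mathbb E_{\theta\sim\varpi}\mathrm{TV}(\hat\mu_\theta,\mu_\theta)\le C(h+1/r').$$

*Proof.* Draws from sources outside $B$ can be generated exactly and appended, so we ignore them. The case $|B|=1$ is then trivial. Otherwise fix $o\in B$ and put $n=|B|-1$. Sums over $t$ run over $B\setminus\{o\}$. Let $*$ denote convolution of measures on multisets, and let $\|\cdot\|$ be the $L^1$ norm. The subscripts of $\mu$ list the omitted sources.

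*Linearization.* For distinct $\theta,o,t$, factoring out $\mu_{ot\theta}$ shows that
$$\mu_\theta=\mu_o-\mu_{ot}*(Q_\theta-Q_o)+\mu_{ot\theta}*(Q_\theta-Q_o)*(Q_\theta-Q_t). \tag{2}$$
The last term has norm at most $\|Q_\theta-Q_o\|\,\|Q_\theta-Q_t\|\le Ch$. For $\theta\in\{o,t\}$, identity (2) holds without that term.

*An unbiased estimate of $q_\theta$.* Let $\bar q=\sum_\theta\varpi_\theta q_\theta$, and work on $\{\bar q>0\}$. Let $e_1,\dots,e_d$ be an orthonormal basis of the span of $\{q_u/\bar q:u\in B\}$ in $L^2(\bar Q)$. This span contains the constants, and $d\le n+1$. From the samples $\xi_1,\dots,\xi_{r'}$, form the classical projection estimator
$$\hat q(z)=\bar q(z)\,\frac1{r'}\sum_{j}\sum_{i}e_i(\xi_j)e_i(z),\qquad \Delta=\hat q-q_\theta .$$
Then $\mathbb E[\Delta\mid\theta]=0$ and $\int\Delta=0$. Each $\xi_j$ has marginal law $\bar Q$. Bounding conditional variances by second moments gives, for every fixed $g$,
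$$\mathbb E\int\frac{\Delta^2}{\bar q}\le\frac{n+1}{r'},\qquad\mathbb E\Big(\int g\Delta\Big)^2\le\frac1{r'}\int g^2\bar q. \tag{3}$$

*A signed simulator.* Let $G_t=\{q_t\ge\bar q/2\}$. Convexity gives $H^2(\bar Q,Q_u)\le4h$ for all $u\in B$. On $G_t^c$ we have $\bar q\le C(\sqrt{\bar q}-\sqrt{q_t})^2$, and everywhere $q_u\le2\bar q+2(\sqrt{q_u}-\sqrt{\bar q})^2$. Hence
$$\bar Q(G_t^c)\le Ch,\qquad Q_u(G_t^c)\le Ch\quad(u\in B). \tag{4}$$

Take the signed measure with density $1-X$ relative to $\bigotimes_tQ_t$, where
$$X\big((z_t)_t\big)=\frac1n\sum_t\mathbf 1_{G_t}(z_t)\,\frac{\hat q(z_t)-q_o(z_t)}{q_t(z_t)},$$
and let $\nu$ be its image on multisets. Then
$$\mathbb E[\nu\mid\theta]=\mu_o-\frac1n\sum_t\mu_{ot}*\big(\mathbf 1_{G_t}(Q_\theta-Q_o)\big).$$
By (2) and (4), $\|\mathbb E[\nu\mid\theta]-\mu_\theta\|\le Ch$. It remains to show that $\nu$ is close to a probability measure.

*Total mass.* Put $g=\frac1n\sum_t\mathbf 1_{G_t^c}$, so that $\int g^2\bar q\le\min(1,Ch)$. The total mass of $\nu$ is $1+\int g(q_\theta-q_o)+\int g\Delta$. By (3) and (4), its expected distance from 1 is at most $Ch+\sqrt{Ch/r'}\le C(h+1/r')$.

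*Negative part.* Split $X=X_1+X_2$ according to $\hat q-q_o=(q_\theta-q_o)+\Delta$. Then $(X-1)_+\le(X_1-\frac12)_++\frac12X_2^2$. By convexity,
$$\mathbb E_z(X_1-\tfrac12)_+\le\frac1n\sum_t\sum_{u\in\{\theta,o\}}\int\big(|q_u-q_t|-q_t/4\big)_+\le Ch .$$
The last step holds because $|q_u-q_t|\le C(\sqrt{q_u}-\sqrt{q_t})^2$ wherever $|q_u-q_t|>q_t/4$.

Given $\theta$ and the samples, the summands of $X_2$ are independent and $\mathbb E_zX_2=-\int g\Delta$. Thus
$$\mathbb E_zX_2^2\le\Big(\int g\Delta\Big)^2+\frac2n\int\frac{\Delta^2}{\bar q},$$
which has expectation at most $5/r'$ by (3). Hence $\mathbb E\|\nu_-\|\le C(h+1/r')$.

Output a draw from $\nu_+/\|\nu_+\|$, or from any law if $\nu_+=0$. This law differs from $\nu$ in norm by at most $2\|\nu_-\|$ plus the distance of the total mass from 1. Taking expectations completes the proof. ∎

**Lemma 5 (correct predictions have likely sources).** *For $k\ge2$, let $\mathrm{Top}(s)$ consist of the $\min(K,\lceil k\log k\rceil)$ sources with the largest $q_\theta(s)$, with ties broken by index. For every learner,*
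$$\mathbb P\big(\hat y=y,\ \theta_y\notin\mathrm{Top}(s_y)\big)\le C\log k/k .$$

*Proof.* For each $s$, repeatedly remove the source of largest density while that density exceeds $1/k$ of the remaining total. Let $\mathrm{Low}(s)$ be the set of remaining sources and $\Lambda_0(s)$ their total density. Then $q_\theta(s)\le\Lambda_0(s)/k$ for $\theta\in\mathrm{Low}(s)$.

Each removal multiplies the total by less than $1-1/k$. So the sources in neither $\mathrm{Top}(s)$ nor $\mathrm{Low}(s)$ carry at most a fraction $1/k$ of $\sum_\theta q_\theta(s)$. It suffices to bound $\mathbb P(\hat y=y,\ \theta_y\in\mathrm{Low}(s_y))$.

Let $s^\theta$ be the description drawn by source $\theta$, and let $T=\{\theta:\theta\in\mathrm{Low}(s^\theta)\}$. Sources belong to $T$ independently, with probabilities $a_\theta$. We disregard those with $a_\theta=0$. Let $\mathcal F$ record $T$ and the labels and descriptions of the sources outside $T$. Given $\mathcal F$, what remains is the model of Lemma 1 with densities $\tilde q_\theta(s)=q_\theta(s)\mathbf 1_{\theta\in\mathrm{Low}(s)}/a_\theta$. Let $w_\theta$ and $M_\theta$ be its two posterior probabilities at the label of $\theta$.

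Put $\Lambda_T=\sum_{t\in T}\tilde q_t$. Call $\theta\in T$ *bad* if $\Lambda_T(s^\theta)<\Lambda_0(s^\theta)/4$. If $\theta$ is not bad, then $w_\theta\le u_\theta:=4/(ka_\theta)$. We bound three contributions.

*Bad sources.* Let $a_*=16\log k/k$. Let $E$ be the set of $s$ where sources with $a_t<a_*$ supply more than half of $\Lambda_0(s)$. Then $\int_E\Lambda_0\le2Ka_*$.

For $s\notin E$, the sources with $a_t\ge a_*$ contribute independent terms to $\Lambda_T(s)$. Each term is at most $\Lambda_0(s)/(ka_*)$, and their total mean is at least $\Lambda_0(s)/2$. Chernoff's bound gives
$$\mathbb P\big(\Lambda_T(s)<\Lambda_0(s)/4\big)\le e^{-ka_*/16}=1/k .$$
Conditioning on $\theta\in T$ and $s^\theta=s$ only sets one term to its maximum. So the expected number of bad sources is at most $2Ka_*+K/k$.

*Sources with $M_\theta>e^3w_\theta$.* By Lemma 1, their expected number is at most
$$e^3\,\mathbb E\sum_{\theta\in T}\psi(w_\theta)\le e^3\Big(\mathbb E\,\#\{\text{bad}\}+\sum_\theta a_\theta\,\psi(\min(1,u_\theta))\Big)\le CK\frac{\log k}k .$$

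*The other sources in $T$.* These have $M_\theta\le e^3u_\theta$. The test source is uniform, and it and $x$ are jointly independent of the bijection and $S$. Condition on $\mathcal F$, $S$, $x$, $\hat y$ and the test source $\theta\in T$. The probability that $\hat y$ is the label of $\theta$ and that $M_\theta\le e^3u_\theta$ is at most $e^3u_\theta$. This case contributes at most $\frac1K\sum_\theta a_\theta e^3u_\theta\le4e^3/k$.

The first two cases contribute at most their expected counts divided by $K$. Summing the three bounds proves the lemma. ∎

### A.2 Proofs

**Proof of Theorem 1.** Let $S^n=(s_y^n)_y$. Let $g_y$ be the density of a new document of label $y$ given $S^n$, and let $f_y=f_n(\cdot,s_y^n)$. A ranking $\sigma$, which may depend on $x$, has conditional risk $\frac1K\int\sum_yg_y\,\ell(\sigma(y))$.

The ranking $\sigma_f$ by $f_y$ minimizes $\sum_yf_y\,\ell(\sigma(y))$. Hence, for every $\sigma$,
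$$\sum_yg_y\,[\ell(\sigma_f(y))-\ell(\sigma(y))]\le\sum_y(g_y-f_y)[\ell(\sigma_f(y))-\ell(\sigma(y))]\le\sum_y|g_y-f_y| .$$
Let $x_y$ be the $(n+1)$-st document of label $y$, and put $I_n=I(x_1;S^n\mid s_1^n)$. Pinsker's inequality gives $\Gamma_n^2\le2I_n$.

Let $D_n$ be the Kullback–Leibler divergence of the law of $S^n$ from the product of its marginals. That product is the law obtained when the $\theta_y$ are i.i.d. uniform. By data processing, $0\le D_n\le\log(K^K/K!)\le K$. By the chain rule,
$$D_{n+1}-D_n=\sum_yI(x_y;S^n,x_1,\dots,x_{y-1}\mid s_y^n)\ge KI_n .$$
Thus $\sum_nI_n\le1$, which proves the bound. For the last claim, some $j\in[n,n+2/\varepsilon^2]$ has $\Gamma_j\le\varepsilon$, and $R^*_{\ell,j}\le R^*_{\ell,n}$. ∎

**Proof of Theorem 2.** The claim is trivial if $h>\frac12$, so assume $h\le\frac12$.

The probability that step 3 is used while $\theta\notin\mathcal C$ is at most $1/r$. The error of step 3 on $\{\theta\in\mathcal C\}$ is at most $Ch$, by convexity and Lemma 3.

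In step 4, the posterior mass outside the chosen ball is at most its average over centres drawn from $W(\cdot\mid b)$ conditioned on $\mathcal C^c$. Since $W(\mathcal C^c\mid b)\ge1/r$, this mass is at most
$$r\,\mathbb P\big(\theta'\notin\mathcal C,\ H^2(Q_\theta,Q_{\theta'})>h\mid b\big).$$
Its expectation is at most $C/r$ by Lemma 2.

Sources in the ball satisfy $H^2\le4h$ pairwise, by the triangle inequality. Also, $b'$ is independent of $b$ given $\theta$. So Lemma 4 bounds the remaining error by $C(h+1/r')$. ∎

**Proof of Corollary 1.** We may assume $r$ is large. Keep one description $s$, and simulate a multiset $Z$ from two halves of the others. Run the given rule on $s$ and the elements of $Z$ in uniformly random order. Return the action assigned to $s$.

If $Z$ had law $\mu_\theta$, this would reproduce the average loss of the given rule exactly. Theorem 2 bounds the difference. ∎

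**Proof of Theorem 3.** We may assume $r$ is large. A *view* is a pair $v=(s,Z)$. To run the learner on a view, give it $s$ and the elements of $Z$ in uniformly random order. A *true view* of source $\theta$ has law $Q_\theta\otimes\mu_\theta$.

Each class uses $\lfloor r/2\rfloor$ descriptions as its sample $b$. From the others it forms $m=\lceil e\log r\rceil$ blocks of size $\lfloor r/(2m)\rfloor$. One entry of a block serves as $s$ and the rest as $b'$. This gives $m$ simulated views, which are i.i.d. with law $Q_\theta\otimes\hat\mu_{\theta,b}$ given $(\theta,b)$. By Theorem 2,
$$\delta:=\mathbb E\,\mathrm{TV}(\hat\mu_{\theta,b},\mu_\theta)\le C\log r/r .$$

*Ranking risk.* Fix $x$. Each class runs the learner on one view. It sets $u$ equal to the number of labels ranked above $s$, plus an independent uniform variable on $[0,1]$. Its score is $-u$.

Suppose first that the classes use independent true views, and let $u_t$ be the value of source $t$. The learner puts exactly one source at each rank, so the laws of the $u_t$ sum to Lebesgue measure on $[0,K]$. With independent copies $u_t'$,
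$$\sum_{t\ne\theta}\mathbb P(u_t<u_\theta)=\sum_t\mathbb P(u'_t<u_\theta)-\tfrac12=\mathbb Eu_\theta-\tfrac12 .$$
The right side is the expected number of labels that the learner ranks above source $\theta$. So the two risks are equal.

Each probability on the left involves only two views. Passing to simulated views therefore changes the risk by at most $2\delta$.

*Top-1 error.* Let $\alpha(x,v)$ be the probability that the learner, run on $v$, ranks $s$ first. Its mean $\alpha_\theta(x)$ over true views of $\theta$ is the probability that the learner selects source $\theta$. Thus $\sum_\theta\alpha_\theta(x)=1$, and the learner's accuracy is $\frac1K\sum_\theta\int p_\theta\alpha_\theta$.

Let $V$ and $\hat V$ be the laws of a true and a simulated view when $\theta$ is uniform. Put $\gamma=\min(1,dV/d\hat V)$, using the absolutely continuous part of $V$. Then $\gamma\hat V\le V$ and $\int(1-\gamma)\,d\hat V=\mathrm{TV}(V,\hat V)\le\delta$.

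Each class assigns to its views the successive arrival times of its own rate-one Poisson process. It flags each view $v$ independently with probability $\gamma(v)\alpha(x,v)$. Its score is minus the time of its first flag, or $-\infty$ if it has none. This is a dyadic rule.

Fix $x$, and let $\lambda_{\theta,b}$ be the probability that a view is flagged given $(\theta,b)$. Define
$$d_{\theta,b}=\mathrm{TV}(\hat\mu_{\theta,b},\mu_\theta)+\mathbb E[1-\gamma\mid\theta,b],\qquad d_\theta=\mathbb E_b\,d_{\theta,b}.$$
These do not depend on $x$, and $\frac1K\sum_\theta d_\theta\le2\delta$. We have
$$\sum_\theta\mathbb E_b\lambda_{\theta,b}=K\!\int\gamma\alpha\,d\hat V\le1,\qquad\lambda_{\theta,b}\ge\underline\lambda:=(\alpha_\theta-d_{\theta,b})_+ .$$

By independence and Jensen's inequality, the probability that no source other than $\theta$ has a flag by time $t$ is at least
$$\prod_{u\ne\theta}\mathbb E_b\,e^{-t\lambda_{u,b}}\ge e^{-t(1-\alpha_\theta+d_\theta)} .$$
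Source $\theta$ has more than $m$ arrivals by time $\log r$ with probability at most $e^{(e-1)\log r-m}\le1/r$. With unlimited views, its first flag would be exponential with rate at least $\underline\lambda$. Given its sample $b$, it therefore wins with probability at least
$$\int_0^{\log r}\underline\lambda\,e^{-t\underline\lambda}\,e^{-t(1-\alpha_\theta+d_\theta)}\,dt-\frac1r\ \ge\ \underline\lambda\,\frac{1-1/r}{1+d_\theta}-\frac1r\ \ge\ \alpha_\theta-d_{\theta,b}-d_\theta-\frac2r .$$
The first inequality uses $\underline\lambda\le\alpha_\theta$. Averaging over $b$, $x\sim P_\theta$ and $\theta$, the accuracy drops by at most $4\delta+2/r$. ∎

**Proof of Theorem 4.** Choose $k=\lceil C\varepsilon^{-1}\log\frac1\varepsilon\rceil$ so that the bound of Lemma 5 is at most $\varepsilon/2$. Let $\eta_\theta(x)=p_\theta(x)/\sum_tp_t(x)$, and define
$$\mathcal L=\Big\{y:\max_{\theta\in\mathrm{Top}(s_y)}\eta_\theta(x)>\varepsilon/2\Big\}.$$
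The document $x$ is independent of $S$, and $\mathbb E\eta_\theta(x)=1/K$. Hence
$$\mathbb E|\mathcal L|\le\frac2\varepsilon\,\mathbb E\sum_y\sum_{\theta\in\mathrm{Top}(s_y)}\eta_\theta(x)\le\frac{2\lceil k\log k\rceil}\varepsilon ,$$
which is the claimed length.

If $\hat y=y\notin\mathcal L$, then $\theta_y\notin\mathrm{Top}(s_y)$ or $\eta_{\theta_y}(x)\le\varepsilon/2$. Lemma 5 covers the first case. Given the bijection, $S$, $x$ and $\hat y$, the prediction is correct with probability $\eta_{\theta_{\hat y}}(x)$. So the second case has probability at most $\varepsilon/2$. ∎

**Proof of Theorem 5.** On a finite document space, $K$ times the accuracy equals $\sum_x\mathbb E\,P_{\hat\theta(x)}(x)$, where $\hat\theta(x)$ is the source of the selected label.

Parts 1 and 2 share one observation. Let $K=4$. Suppose that, conditionally on an event $E$ of probability $\beta\ge\frac12$ determined by its own data, source 1 has the same data law as source 2. Then every dyadic rule satisfies, for each $x$,
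$$\mathbb P(\hat\theta=2)+\tfrac34\mathbb P(\hat\theta=3)\le\tfrac34. \tag{5}$$
To prove this, let $\pi$ be the probability that source 2 outscores sources 3 and 4. That event is independent of $E$. Given $E^c$, the left side of (5) is at most $\frac34+\frac\pi4$. Given $E$, one of sources 1 and 2 wins with probability at least $\pi$, and they are equally likely to win. The left side is then at most $\frac34-\frac\pi4$. Since $\beta\ge\frac12$, (5) follows.

*Part 2.* Let $P_1$ and $P_4$ be point masses at 0, and $P_2$ a point mass at 1. Let $P_3(1)=\frac34$ and $P_3(0)=\frac14$. Let $Q_2,Q_3,Q_4$ be distinct point masses. Source 1 emits a private symbol with probability $1/(2r)$, and otherwise emits the symbol of source 2.

With $r$ descriptions, (5) applies, so a dyadic rule has accuracy at most $\frac14(1+\frac34)$.

A learner with one description selects source 4 on $x=0$. On $x=1$, it selects source 2 if the private symbol appears, and source 3 otherwise. Its accuracy is $\frac14(1+\frac34+\frac1{8r})$.

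*Part 1.* Let $\delta=c_0/\sqrt n$ for a small constant $c_0$, and let $\zeta=1/(4n)$. On the symbols $\{0,1,2,3\}$ take
$$P_1=(\tfrac12+\delta-\zeta,\ \tfrac12-\delta,\ \zeta,\ 0),\qquad P_2=(\tfrac12-\delta,\ \tfrac12+\delta,\ 0,\ 0),$$
$$P_3=(0,\ \tfrac12+\tfrac\delta2,\ 0,\ \tfrac12-\tfrac\delta2),\qquad P_4=(1,0,0,0).$$
Put $A=1+P_3(3)+P_3(1)$.

From $n$ documents per class, a learner recognizes sources 3 and 4 except with probability $Ce^{-cn}$. It selects them on $x=3$ and $x=0$ respectively. On $x=1$, it selects source 2 if the symbol 2 has exposed source 1, and source 3 otherwise. Exposure has probability at least $1-e^{-1/4}>\frac15$. So four times its accuracy is at least $A+\delta/10-Ce^{-cn}$.

With $2n$ documents, source 1 avoids the symbol 2 with probability at least $\frac12$. For large $n$, its conditional data law is then within total variation $Cc_0$ of that of source 2, by Pinsker's inequality. So (5) holds up to $Cc_0$. Also,
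$$P_{\hat\theta}(1)\le\tfrac12-\delta+2\delta\big(\mathbf 1_{\hat\theta=2}+\tfrac34\mathbf 1_{\hat\theta=3}\big).$$
Hence four times the accuracy of a dyadic rule is at most $A+Cc_0\delta+\zeta$. Choose $c_0$ small and then $n$ large.

*Part 3.* Let $L=\lceil40\sqrt N\rceil$, and form $L$ blocks on disjoint description symbols. Each block has $L$ *homes* and $L$ *spots*. Each home is the fixed description of 19 idle sources, and each spot is the fixed description of one idle source. Idle sources emit $x=0$.

Each block also has active sources $i=1,\dots,L$, and source $i$ emits $x=i$. With probability $1-1/L$, its description is home $i$. Otherwise it is *away*, and its description is a uniform spot of its block. Thus $K=21L^2$.

On $x=i$, a learner looks for a block in which only home $i$ is short of a label. Such a block exists with probability at least $1-(1-\frac1{eL})^L>0.3$. The learner then picks one of the two labels at the doubled spot. So $K$ times its accuracy is at least $0.15L$.

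Now fix a dyadic list, and let $N_i$ be its expected length when $x=i$. Since $\mathbb P(x=i)=1/(21L)$, we have $\sum_iN_i\le21LN$. Let $\gamma_{iz}$ be the probability that a label at spot $z$ is listed when $x=i$. The idle sources force $\sum_z\gamma_{iz}\le N_i$. So the list contains an away source of index $i$ with probability at most $N_i/L^2$.

Labels with equal descriptions are exchangeable, so a label selected at a home is active with probability at most $1/20$. For a learner confined to the list, $K$ times the accuracy is therefore at most
$$1+\frac L{20}+\frac{21N}L\le0.125L .$$
The gap in accuracy is at least $0.025L/K=1/(840L)$.

*Part 4.* Let $K=2^n$, let the initial descriptions be void, and let $P_\theta$ be uniform on $\{x\in\{0,1\}^K:x_\theta=1\}$. Call $t\ne\theta_y$ an *impostor* of label $y$ if all $n$ documents of $y$ have $x_t=1$. Given the bijection, these events are independent and have probability $1/K$.

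Fix two labels $y,y'$, with sources $\theta,\theta'$. With probability at least $(K-2)(K-3)K^{-2}(1-1/K)^{4K}\ge c$, the following all hold:

- $y$ and $y'$ have exactly one impostor each, say $t$ and $t'$;
- the sources $\theta,\theta',t,t'$ are distinct;
- the labels of $t$ and $t'$ have no impostor.

On this event, $S^n$ determines $\theta$ and $\theta'$. In the notation of the proof of Theorem 1, with densities relative to the uniform law, $g_y=2x_\theta$ and $f_y=x_\theta+x_t$. The same holds for $y'$.

On the set $\{x_\theta=x_{t'}=1,\ x_t=x_{\theta'}=0\}$, which has measure $1/16$, the two scores tie although $g_y-g_{y'}=2$. The pair is then misordered with probability $\frac12$. The excess ranking risk equals
$$\frac1{K(K-1)}\sum_{y<y'}\mathbb E\int|g_y-g_{y'}|\,\mathbf 1\{y,y'\text{ misordered}\},$$
so it is at least $c$. ∎
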